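# Learning moving polytopes from Gaussian samples in time polynomial in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a convex target in $\mathbb R^n$ that moves after every sample, and we seek to predict its next position, a polytope with at most $k$ facets. Let $\mu$ be the average disagreement between the past targets and the next one. No hypothesis can guarantee an error below $\mu$. For samples from a known Gaussian distribution and any fixed $\eta>0$, we compute a hypothesis with error at most $(1+\eta)\mu+\epsilon$, and a $k$-facet polytope with error at most $2(1+\eta)\mu+\epsilon$. Time and sample size are $n^{O_\eta(1)}\exp(\mathrm{poly}(k/\epsilon))$, so the exponent of $n$ depends on neither $k$ nor $\epsilon$. Under arbitrary label noise, statistical query algorithms cannot attain any constant factor with such an exponent. The difference comes from a new inequality for averages of convex sets.

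## 1 Introduction

Randomized methods in control replace an uncertain object by finitely many samples and certify the resulting design with a prescribed confidence [1, 2]. In many applications the object changes while it is being sampled. A safe operating region, for instance, shifts as components wear.

In the corresponding tracking problem, sample $x_i$ is labeled by its own target $f_i$, and a hypothesis built from $m$ samples should agree with $f_{m+1}$. Helmbold and Long [3] showed that minimizing disagreements achieves this, and Long [4] sharpened the rate. Vertovec, Margellos and Prandini [5] gave a probably approximately correct (PAC) certificate with accuracy $4\overline\mu+\epsilon$, where $\overline\mu$ bounds the average target change $\mu$. For polytopes they construct the hypothesis by a mixed integer program, which comes with no polynomial bound on its running time. Efficient trackers are known for a single halfspace with small change per step [3, 6, 7].

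For polytopes with $k$ facets under the Gaussian distribution, the best guarantees we know of treat the motion as arbitrary label noise.

- Polynomial regression gives error $2\mu+\epsilon$ in time $n^{\tilde O(\log k/\epsilon^2)}$ [8, 9]. Proper learning is studied in [10].
- Diakonikolas, Iakovidis, Kane and Zarifis [11] obtain time $\mathrm{poly}(n)\exp(\mathrm{poly}(k/\epsilon))$, but with error $k\,\tilde O(\mu)+\epsilon$.

Some such trade-off is unavoidable for arbitrary noise. By the lower bound of Hsu, Sanford, Servedio and Vlatakis-Gkaragkounis [12], any constant factor requires statistical query complexity $n^{\Omega(\log k/\log\log k)}$, even for centered cubes.

The model of [5] contains more information than this reduction uses, because the outdated labels also come from convex sets. We show that this removes the trade-off. After formulating the problem in Section 2, we make the following contributions, all for a known Gaussian distribution.

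1. In Section 3 we state a PAC certificate with accuracy $(1+\eta)\mu+\epsilon$ whose cost has an exponent of $n$ depending only on $\eta$. We also prove the inequality behind it: an average of convex sets that is uncorrelated with low-degree polynomials is nearly constant, and the required degree does not depend on the dimension.
2. In Section 4 we construct the hypothesis. The construction follows the iterative subspace scheme of [11], which is in the line of Vempala's method for a constant target [13]. The new ingredient is the inequality that certifies the subspace.

Section 5 shows that the accuracy $\mu$ cannot be improved and that, for statistical query algorithms, the exponent must grow as $\eta\to0$. Section 6 concludes.

## 2 Learning moving polytopes

### 2.1 Problem statement

The targets $f_1,\dots,f_{m+1}:\mathbb R^n\to\{0,1\}$ are unknown and fixed in advance. We draw $x_1,\dots,x_m$ independently from $\mathbb P$ and observe $y_i=f_i(x_i)$. Write $\mathrm{er}(f,h)=\mathbb P\{f\ne h\}$. Let $\mathcal H_k$ be the class of indicators of sets defined by at most $k$ non-strict linear inequalities. We call these sets polytopes, and allow them to be unbounded or empty.

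**Assumption 1.** $\mathbb P$ is a known nondegenerate Gaussian distribution. After an affine change of coordinates, it is the standard Gaussian measure $\gamma$.

**Assumption 2.** The functions $f_1,\dots,f_m$ are indicators of closed convex sets, and $f_{m+1}\in\mathcal H_k$.

We define the average target and, as in [5], the average target change:
$$
F=\frac1m\sum_{i=1}^m f_i,\qquad \mu=\frac1m\sum_{i=1}^m\mathrm{er}(f_i,f_{m+1})=\|F-f_{m+1}\|_1 .
$$
No upper or lower bound on $\mu$ is assumed, and the target may jump arbitrarily between consecutive samples.

**Problem 1.** Given $\epsilon,\delta\in(0,1)$, compute a hypothesis whose error with respect to $f_{m+1}$ is close to $\mu$ with confidence $1-\delta$. The cost should be polynomial in $n$, with an exponent independent of $k$, $\mu$ and $\epsilon$.

We count real arithmetic operations, and treat symmetric eigendecompositions and the Gaussian distribution function $\Phi$ and its inverse as exact.

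### 2.2 Mathematical preliminaries

Expectations, variances and the norms $\|\cdot\|_t$ refer to $\gamma$ unless stated otherwise. For matrices and tensors, $\|\cdot\|$ is the Frobenius norm. The orthonormal Hermite polynomials are $\chi_\alpha$, and $\mathrm{KL}$ denotes relative entropy.

For a convex set $K$ with $\gamma(K)>0$, let $\nu_K$ be $\gamma$ conditioned on $K$. Denote its mean by $b_K$ and its covariance by $I-A_K$. We use the following published results.

**(P1)** A polynomial $q$ of degree at most $d$ satisfies $\|q\|_t\le(t-1)^{d/2}\|q\|_2$ for $t\ge2$ [14].

**(P2)** For convex sets $K,K'$ and $\lambda\in(0,1)$, we have $\gamma(\lambda K+(1-\lambda)K')\ge\gamma(K)^\lambda\gamma(K')^{1-\lambda}$. Marginals of log-concave functions are log-concave. The Poincaré inequality $\mathrm{Var}_{\nu_K}q\le\mathbb E_{\nu_K}|\nabla q|^2$ holds, so $0\preceq A_K\preceq I$ [15].

**(P3)** Let $G\sim\gamma$. By Caffarelli's theorem [16], $\nu_K$ is the law of $G-w(G)$ for a Lipschitz map $w$ whose Jacobian $H$ is symmetric and satisfies $0\preceq H\preceq I$ almost everywhere. The Gaussian Poincaré inequality gives $I-A_K\preceq\mathbb E(I-H)^2\preceq I-\mathbb EH$. Hence
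$$0\preceq\mathbb EH\preceq A_K. \tag{1}$$

**(P4)** Let $X,Y$ be standard Gaussian vectors with correlation $\cos\theta$, where $0\le\theta\le\pi/2$. For a polytope $K$ with Gaussian surface area $\mathrm{Per}(K)$, we have $\mathbb E|1_K(X)-1_K(Y)|\le\theta\,\mathrm{Per}(K)$ [17, 8].

**(P5)** Let $X$ be isotropic and log-concave, with $\mathrm{Var}\,q(X)\le L\,\mathbb E|\nabla q(X)|^2$ for all smooth $q$. Let $X'$ be an independent copy. Then, by [18, Theorem 1],
$$\mathrm{KL}\big((X+X')/\sqrt2\,\|\,\gamma\big)\le\Big(1-\frac1{4(L+1)}\Big)\mathrm{KL}(X\|\gamma).$$

## 3 Finite sample probabilistic certificates

### 3.1 Main result

**Theorem 1.** *Let Assumptions 1 and 2 hold, and consider one of the following cases.*

- *(a) $\eta\in(0,1]$, and $D$ is a suitable integer depending only on $\eta$.*
- *(b) $\eta\in(0,1]$, $\mathbb P\{f_{m+1}=1\}\ge1/2$, and $D$ is a suitable integer of order $\eta^{-12}$.*
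- *(c) $\eta=0$, $D=2$, and $f_1,\dots,f_m$ belong to $\mathcal H_k$ and are symmetric about the mean of $\mathbb P$.*

*Fix $\epsilon,\delta\in(0,1)$. There is a number $\Gamma=\exp(C_\eta(k/\epsilon)^{O(1)})$ such that the following holds whenever*
$$m\ge\Gamma\,(n\ln(e/\delta))^{O(D)}.$$
*The deterministic procedure of Section 4 uses $m\,n^{O(D)}\Gamma$ operations. It returns $h_m:\mathbb R^n\to\{0,1\}$ and $h'_m\in\mathcal H_k$ that satisfy, with probability at least $1-\delta$,*
$$\mathrm{er}(f_{m+1},h_m)\le(1+\eta)\mu+\epsilon, \tag{2}$$
$$\mathrm{er}(f_{m+1},h'_m)\le2(1+\eta)\mu+\epsilon, \tag{3}$$
$$\frac1m\sum_{i=1}^m\mathrm{er}(f_i,h'_m)\le(1+\eta)\mu+\epsilon. \tag{4}$$
*Here $C_\eta$ depends only on $\eta$, and the constants in $O(\cdot)$ are absolute.*

**Remark 1 (Minimal disagreement).** The event on which these bounds hold does not depend on $f_{m+1}$. In cases (a) and (c), we may therefore replace $\mu$ in (4) by $\inf_{f\in\mathcal H_k}\|F-f\|_1$. Thus $h'_m$ solves the population version of the minimal disagreement problem of [5] up to a factor $1+\eta$ and an additive $\epsilon$.

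**Remark 2 (Size of the constants).** The degree that our proof gives in case (a) is enormous, and $\Gamma$ is exponential in $\mathrm{poly}(k/\epsilon)$. The theorem concerns the dependence on the dimension. The certificate in [5] is distribution-free, and its sample size is polynomial in $k$ and $1/\epsilon$.

We prove Theorem 1 in Section 4, using the inequality established next.

### 3.2 Averages of convex sets

Let $\mathcal M_k$ be the closed convex hull in $L_2(\gamma)$ of the indicators of convex subsets of $\mathbb R^k$. It contains every average of such indicators. Finite convex combinations of bounded polytopes with nonempty interior are dense in it.

In this subsection $F$ denotes any element of $\mathcal M_k$, and $p=\mathbb EF$. Let $\xi_D$ be the $L_2$ norm of the part of its Hermite expansion of degrees $1,\dots,D$. Then
$$|\mathbb E[Fq]-p\,\mathbb Eq|\le\xi_D\|q\|_2\qquad\text{whenever }\deg q\le D. \tag{5}$$

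**Theorem 2.** *For every $\eta\in(0,1]$ there are $D$ and $C$, depending only on $\eta$, such that for all $k$ and all $F\in\mathcal M_k$,*
$$\mathrm{Var}\,F\le\eta\,p(1-p)+C\sqrt k\,\xi_D .$$

In words, if low-degree moments show no dependence between a sample and its label, then the sample explains at most a fraction $\eta$ of the variance of the label. Low-degree correlations of a single convex set are studied in [13, 19, 20]. The difficulty for an average is that the correlations of different sets can cancel.

We start from a bound on surface area that is linear in the set, and so survives averaging. The prisms in its proof are those used by Nazarov [21].

**Lemma 1.** *For $F\in\mathcal M_k$ and $X,Y$ as in (P4),*
$$\mathbb E|F(X)-F(Y)|\le\theta\,(1-p+\sqrt{2k}\,\xi_2).$$

*Proof.* Let $K$ be a bounded polytope with nonempty interior. Let its $j$-th facet have outer unit normal $a_j$, lie in the hyperplane $\langle a_j,x\rangle=t_j$, and have Gaussian area $\sigma_j$. The divergence theorem gives
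$$\int_K(k-|x|^2)\,d\gamma=\sum_jt_j\sigma_j.$$
Erect over each facet the infinite prism in direction $a_j$. Up to null sets, these prisms are disjoint from each other and from $K$. Since $e^{-st_j}\ge1-st_j$,
$$1-\gamma(K)\ge\sum_j\sigma_j\int_0^\infty e^{-st_j-s^2/2}\,ds\ge\sum_j\sigma_j\big(\sqrt{\pi/2}-t_j\big).$$
Therefore
$$\mathrm{Per}(K)\le1-\gamma(K)+\int_K(k-|x|^2)\,d\gamma .$$
Apply (P4), average over $K$, and use (5) with $\|k-|x|^2\|_2=\sqrt{2k}$. The resulting inequality passes to $L_2$ limits. ∎

**Lemma 2.** *Let $p_0,\eta\in(0,1/2]$. There are $D=O(p_0^{-2}\eta^{-8})$ and $C=C(p_0,\eta)$ such that every $F\in\mathcal M_k$ with $p\ge p_0$ satisfies*
$$\|F-p\|_1\le\eta\min(p,1-p)+C\sqrt k\,\xi_D .$$

*Proof.* Put $\beta=\min(p,1-p)$, which we may assume is positive. Set
$$d=\lceil10^8p_0^{-2}\eta^{-8}\rceil,\qquad D=2d,\qquad \kappa=3^{-d}\eta^2/8,\qquad C=2/\kappa.$$
Since $\|F-p\|_1\le2\beta$, we may also assume $\sqrt k\,\xi_D\le\kappa\beta$.

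Let $u=F/p$ if $p\le1/2$, and $u=(1-F)/(1-p)$ otherwise. Then $u\ge0$ and $\mathbb Eu=1$, and it suffices to show $\|u-1\|_1\le\eta$.

Let $q$ be the projection of $\sqrt u$ onto polynomials of degree at most $d$. Take $\theta=2/\sqrt d$, so that $\cos^d\theta\le1/2$. The Hermite expansion and Lemma 1 give
$$\|\sqrt u-q\|_2^2\le\mathbb E\big(\sqrt{u(X)}-\sqrt{u(Y)}\big)^2\le\mathbb E|u(X)-u(Y)|\le\frac{4}{p_0\sqrt d}.$$
Hence $\|u-q^2\|_1\le2\|\sqrt u-q\|_2\le\eta^2/24$. By (5) and (P1), $\mathbb E[uq^2]\le1+3^d\kappa$. It follows that
$$\mathbb E[u\min(u,3)]\le\mathbb E[uq^2]+3\|u-q^2\|_1\le1+\eta^2/4 .$$
For every $u\ge0$ we have $(1-u)_+^2\le u\min(u,3)-2u+1$. Thus $\mathbb E(1-u)_+^2\le\eta^2/4$, and $\|u-1\|_1=2\,\mathbb E(1-u)_+\le\eta$. ∎

Lemma 2 deteriorates as $p\to0$. For that regime we use the following fact about a single set, proved in the Appendix.

**Lemma 3.** *For every $L\ge1$ there is $s_0(L)$ with the following property in every dimension. Let $K$ be a convex body and $s=\ln(1/\gamma(K))$. If*
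$$|b_K|\le L,\qquad\|A_K\|\le L,\qquad I-A_K\succeq I/L,\qquad\mathrm{tr}A_K\le Ls,$$
*then $s\le s_0(L)$.*

**Lemma 4.** *For every $\eta\in(0,1]$ there are $p_0\in(0,1/2]$, $\kappa>0$ and $D$, depending only on $\eta$, such that the following holds. Let $F=\sum_i\pi_i1_{K_i}$ be a finite convex combination of bounded polytopes in $\mathbb R^k$ with nonempty interior. If $p\le p_0$ and $\sqrt k\,\xi_D\le\kappa p$, then $\mathbb EF^2\le\eta p$.*

*Proof.* We first fix the degree. Mehler's formula gives $\sum_j\rho^j\chi_j(t)^2\ge(1-\rho^2)^{-1/2}$ for $0<\rho<1$. So $\sum_j\chi_j(t)^2=\infty$ at every $t\in\mathbb R$, and some univariate polynomial of unit norm exceeds $6/\eta$ near $t$.

By compactness there are $d\ge2$ and $r_0>0$ such that, for every $|t|\le8/\eta$, some polynomial of unit norm and degree at most $d$ exceeds $6/\eta$ on $[t-r_0,t+r_0]$. Take $D=2d$ and $\kappa=3^{-d}$.

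Suppose that $\mathbb EF^2>\eta p$, and put $\ell=\ln(1/p)$. We derive a contradiction when $\ell$ is large in terms of $\eta$.

*Selecting one set.* Let $p_i=\gamma(K_i)$ and $\omega_i=\pi_ip_i/p$, so that the weights $\omega_i$ sum to one. Abbreviate $\nu_{K_i},b_{K_i},A_{K_i}$ to $\nu_i,b_i,A_i$.

Jensen's inequality gives $e^{|b_i|^2}\le\mathbb E_{\nu_i}e^{\langle b_i,x\rangle}\le e^{|b_i|^2/2}/p_i$. Applying it once more,
$$\sum_i\omega_i|b_i|^2\le2\sum_i\omega_i\ln(1/p_i)\le2\ln\sum_i\omega_i/p_i=2\ell .$$
By (5),
$$\sum_i\omega_i(\mathrm{tr}A_i-|b_i|^2)=\mathbb E[F(k-|x|^2)]/p\le1.$$
Hence $\sum_i\omega_i\,\mathrm{tr}A_i\le3\ell$. Also $\sum_i\omega_i\mathbb E_{\nu_i}F=\mathbb EF^2/p>\eta$.

The indices with $\mathbb E_{\nu_i}F\ge\eta/2$ therefore have total weight greater than $\eta/2$. Those with $p_i<\eta p/4$ have weight at most $\eta/4$, and so do those with $\mathrm{tr}A_i>12\ell/\eta$. Some $K=K_i$, with associated $\nu,b,A$, thus satisfies
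$$\mathbb E_\nu F\ge\eta/2,\qquad\gamma(K)\ge\eta p/4,\qquad\mathrm{tr}A\le12\ell/\eta .$$
Since $\gamma(K)\,\mathbb E_\nu F\le p$, we have $s=\ln(1/\gamma(K))\ge\ell-\ln(2/\eta)\ge\ell/2$. In particular, $\mathrm{tr}A\le24s/\eta$.

*Bounding its moments.* Every polynomial $q$ of unit norm and degree at most $d$ satisfies
$$\nu\{|q|<6/\eta\}>\eta/4. \tag{6}$$
Otherwise the set $E=\{|q|\ge6/\eta\}$ has $\int_EF\,d\nu\ge\eta/4$, so $\int_EF\,d\gamma\ge\eta^2p/16$ and $\mathbb E[Fq^2]\ge9p/4$. But (5) and (P1) give $\mathbb E[Fq^2]\le2p$.

By (6) and Chebyshev's inequality,
$$|\mathbb E_\nu q|\le6/\eta+2\sqrt{\mathrm{Var}_\nu q/\eta}.$$
For linear $q$, this and (P2) give $|b|\le8/\eta$.

Next take $q=(x^\top Bx-\mathrm{tr}B)/\sqrt2$ with $B=A/\|A\|$. Then $\mathbb E_\nu q=(b^\top Bb-\|A\|)/\sqrt2$, and (P2) gives $\mathrm{Var}_\nu q\le2(1+|b|^2)$. So $\|A\|$ is bounded in terms of $\eta$.

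Finally, let $v$ be a unit vector. Apply (6) to the univariate polynomial chosen above for $t=\langle v,b\rangle$, evaluated at $\langle v,x\rangle$. This yields $\nu\{|\langle v,x-b\rangle|>r_0\}>\eta/4$, and hence $I-A\succeq(\eta r_0^2/4)I$.

Lemma 3 now applies with some $L=L(\eta)$ and gives $\ell\le2s_0(L)$. This is false when $p_0$ is small enough. ∎

*Proof of Theorem 2.* By continuity we may assume that $F$ has the form required in Lemma 4. Take $p_0$ and $\kappa$ from that lemma.

If $p\le p_0$, then either $\mathrm{Var}F\le\eta p-p^2\le\eta p(1-p)$, or $\mathrm{Var}F\le p\le\sqrt k\,\xi_D/\kappa$.

If $p\ge p_0$, apply Lemma 2 with $\eta/2$, and use $\mathrm{Var}F\le\|F-p\|_1$ and $\min(p,1-p)\le2p(1-p)$.

Since $\xi_D$ is nondecreasing in $D$, the larger of the two degrees serves in both cases. ∎

## 4 Hypothesis computation

### 4.1 Construction

From now on $F$ is again the average target. For a sufficiently small $c_\eta\in(0,1/6]$, set
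$$\tau=c_\eta\epsilon^3/k^6,\qquad R=1+\lfloor2^D/\tau^2\rfloor,\qquad N=\lceil8RD/\tau^2\rceil .$$
We maintain orthonormal vectors $v_1,\dots,v_r$ with span $V$, starting from an arbitrary $v_1$. Write $x=z+x^\perp$ with $z\in V$ and $x^\perp\in V^\perp$.

Divide the range of each coordinate $\langle v_j,x\rangle$ into $N$ intervals of equal probability. This partitions $\mathbb R^n$ into $N^r$ cells $Q$. Fix one point in each interval, and let $z_Q\in V$ be the resulting grid point of $Q$.

*1. Estimating conditional moments.* Let $\chi_\alpha$, $|\alpha|\le D$, be the Hermite basis on $V^\perp$. Compute
$$\hat c_{Q,\alpha}=\frac{N^r}m\sum_{i=1}^my_i1_Q(x_i)\chi_\alpha(x_i^\perp),\qquad\hat G=\sum_{Q,\alpha}\hat c_{Q,\alpha}1_Q\chi_\alpha .$$

*2. Enlarging the subspace.* Maximize the quadratic form $\|\partial_v\hat G\|_2^2$ over unit vectors $v\perp V$. If the maximum exceeds $4\tau^2$ and $r<R$, append a maximizer and return to Step 1. Otherwise, including when $V=\mathbb R^n$, let $\hat g$ be $\sum_Q\hat c_{Q,0}1_Q$ clipped to $[0,1]$.

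*3. Rounding.* Let $U(x)$ be the fractional part of $N\Phi(\langle v_1,x\rangle)$, which is uniform on each cell. Return $h_m=1\{U<\hat g\}$.

*4. Minimal disagreement in the subspace.* Among the $h\in\mathcal H_k$ that depend only on $z$, return a minimizer $h'_m$ of
$$N^{-r}\sum_Q|h(z_Q)-\hat g(z_Q)|.$$

Step 4 is a weighted minimal disagreement problem whose size is bounded independently of $n$ and $m$. Enumerating $k$-tuples of halfspace dichotomies of the grid solves it in $N^{O(kR^2)}$ operations. Steps 1 and 2 run at most $R$ times. This gives the operation count in Theorem 1.

### 4.2 Proof of the certificates

Expand $F=\sum_\alpha F_\alpha(z)\chi_\alpha(x^\perp)$, and put
$$G_V=\sum_{|\alpha|\le D}F_\alpha\chi_\alpha,\qquad g=F_0=\mathbb E[F\mid z].$$
Let $\mathcal A$ average a function over $z$ within its cell, keeping $x^\perp$ fixed. For every convex set $B$,
$$\|1_B-\mathcal A1_B\|_1\le2r/N\le\tau^2/(4D). \tag{7}$$
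To see this, resample the $r$ coordinates within their intervals, one at a time. A line meets $B$ in an interval, so each change alters the label with probability at most $2/N$. The same argument shows that replacing $z$ by $z_Q$ alters the label with probability at most $2r/N$.

The potential in the next proof is the noise stability potential of Boolean regularity lemmas [22].

**Lemma 5.** *With probability at least $1-\delta$, the final subspace satisfies $\|\hat g-g\|_1\le\tau$, and $\|\partial_vG_V\|_2\le3\tau$ for all unit vectors $v\perp V$.*

*Proof.* Define
$$\Lambda=\sup_{Q,q}\Big|\frac1m\sum_iy_i1_Q(x_i)q(x_i)-\mathbb E[F1_Qq]\Big|.$$
Here $Q$ ranges over intersections of at most $2R$ open or closed halfspaces, and $q$ over polynomials of unit norm and degree at most $D$. The summands are independent, and their average has expectation $\mathbb E[F1_Qq]$.

Put $t=2R(n+1)\ln(m+1)+\ln(1/\delta)$. By Sauer's lemma, the sets $Q$ have at most $e^t$ traces on the sample. Expand $q$ in a fixed Hermite basis, which has at most $(n+1)^D$ elements. Symmetrization, Khintchine's inequality and (P1), applied to each basis element, give
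$$(\mathbb E\Lambda^t)^{1/t}\le2e\,(n+1)^D\,t^{(D+1)/2}/\sqrt m .$$
By Markov's inequality, $\Lambda$ exceeds $e$ times this bound with probability at most $\delta$. For the stated sample size we therefore have, with probability at least $1-\delta$,
$$(n+1)^{D/2}N^R\Lambda\le\tau/(2\sqrt D).$$

On this event, $\|\hat G-\mathcal AG_V\|_2\le\tau/(2\sqrt D)$ at every iteration. The operator $\mathcal A$ commutes with the projection $F\mapsto G_V$, so (7) gives
$$\|G_V-\mathcal AG_V\|_2^2\le\|F-\mathcal AF\|_2^2\le\|F-\mathcal AF\|_1\le\tau^2/(4D).$$
Hence $\|\hat G-G_V\|_2\le\tau/\sqrt D$. This implies $\|\hat g-g\|_1\le\tau$, and $\|\partial_v(\hat G-G_V)\|_2\le\tau$ for all unit $v\perp V$.

It remains to show that the maximum in Step 2 is at most $4\tau^2$ at termination. Consider
$$\mathcal E(V)=\sum_\alpha2^{-|\alpha|}\|F_\alpha\|_2^2\in[0,1],$$
which does not depend on the basis of $V^\perp$. Taking $v$ as the first basis vector,
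$$\mathcal E(V+\mathbb Rv)-\mathcal E(V)=\sum_\alpha2^{-|\alpha|}(2^{\alpha_1}-1)\|F_\alpha\|_2^2\ge2^{-D}\|\partial_vG_V\|_2^2 .$$
Appending a direction with $\|\partial_v\hat G\|_2>2\tau$ thus raises $\mathcal E$ by at least $2^{-D}\tau^2$. There cannot be $R$ such directions in succession. ∎

Case (c) needs one further estimate. Up to normalization, the quantity $I_v$ below is the convex influence of [20].

**Lemma 6.** *Let $1_K\in\mathcal H_k$ with $K=-K$. Let $E_v$ denote Gaussian averaging along a unit vector $v$, and put $I_v=\int_K(1-\langle v,x\rangle^2)\,d\gamma$. For every $t>0$,*
$$\|1_K-E_v1_K\|_1\le6I_v/t^2+kt .$$

*Proof.* We may assume $\gamma(K)>0$. Take $w$ from (P3). Symmetry gives $\mathbb Ew=0$ and $I_v=\gamma(K)\,v^\top A_Kv$. By (1), $\mathbb E|Hv|^2\le v^\top A_Kv$.

Obtain $G'$ from $G$ by resampling its $v$-coordinate. Put $X=G-w(G)$ and $X'=G'-w(G')$. Obtain $X''$ from $X$ by replacing its $v$-coordinate by $\langle v,G'\rangle$. The Gaussian Poincaré inequality and the symmetry of $H$ give
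$$\mathbb E|X'-X''|^2\le\mathbb E|w(G)-w(G')|^2+\mathbb E\langle v,w\rangle^2\le3\,v^\top A_Kv .$$

The density of $X''$ with respect to $\gamma$ is $E_v1_K/\gamma(K)\le1/\gamma(K)$. In particular,
$$\|1_K-E_v1_K\|_1=2\gamma(K)\Pr\{X''\notin K\}.$$
Since $X'\in K$, the event $X''\notin K$ requires that $|X'-X''|>t$, or that $X''$ lies in one of $k$ slabs of width $t$. Each slab has measure at most $t/2$, and the claim follows. ∎

*Proof of Theorem 1.* Work on the event of Lemma 5, and write $f=f_{m+1}$. We first show that
$$\|g-f\|_1\le(1+\eta)\mu+\epsilon/4. \tag{8}$$

Let $W$ be the projection onto $V^\perp$ of the span of the normals defining $f$. Then $\dim W\le k$, and $f$ depends only on the coordinates in $V+W$.

For fixed $z$, let $F_z$ and $f_z$ be the functions on $W$ obtained by averaging over the remaining coordinates. Slices of convex sets are convex, so $F_z\in\mathcal M_{\dim W}$. Let $\xi(z)$ be its value of $\xi_D$. For an orthonormal basis $(e_j)$ of $W$,
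$$\mathbb E\,\xi(z)^2\le\sum_j\|\partial_{e_j}G_V\|_2^2\le9k\tau^2. \tag{9}$$

Put $p=g(z)$, $p^*=\mathbb Ef_z$ and $\Delta=p(1-p^*)+p^*(1-p)$. Then $\mathbb E\Delta=\|g-f\|_1$. Expanding both errors gives
$$\mathbb E\Delta-\mu=\mathbb E\,\Theta,\qquad\text{where }\Theta(z)=2\,\mathrm{Cov}(F_z,f_z)\le\|F_z-p\|_1 .$$
Since $1/(1-\eta/2)\le1+\eta\le2$, inequality (8) follows once we prove
$$\mathbb E\,\Theta\le\frac\eta2\,\mathbb E\Delta+\frac\epsilon8. \tag{10}$$

*Case (a).* Apply Theorem 2 with $\eta^2/4$. The Cauchy–Schwarz and arithmetic–geometric mean inequalities give
$$\Theta\le2\sqrt{\mathrm{Var}F_z\cdot p^*(1-p^*)}\le\frac\eta2\,\Delta+\sqrt{C\sqrt k\,\xi(z)} .$$
By (9), the last term has expectation at most $\sqrt{3Ck\tau}$. This is at most $\epsilon/8$ for small $c_\eta$.

*Case (b).* Put $\lambda=\eta/216$. Note that $\Delta\ge\min(p,1-p)$ and $\Delta\ge\min(p^*,1-p^*)$. We distinguish three kinds of $z$.

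- If $p\ge\lambda^2$, Lemma 2 gives $\Theta\le\lambda\Delta+C\sqrt k\,\xi(z)$ with $D=O(\lambda^{-12})$.
- If $p<\lambda^2$ and $p^*\ge\lambda$, then $\Theta\le2p\le2\lambda p^*\le4\lambda\Delta$.
- If $p<\lambda^2$ and $p^*<\lambda$, we use $\Theta\le2p^*$.

For the third kind, let $S(t)=\gamma\{z:p^*(z)\ge e^{-t}\}$. Two applications of (P2) show that $p^*$ and $S$ are log-concave. With $t_0=\ln4$, the condition $\mathbb Ep^*\ge1/2$ gives $S(t_0)\ge1/3$. Hence, for $t\ge t_0$,
$$S(t+1)-S(t)\le\ln\frac{S(t+1)}{S(t)}\le\ln\frac{S(t_0+1)}{S(t_0)}\le3\big(S(t_0+1)-S(t_0)\big)\le12e\,\mathbb E\Delta .$$
The last step uses $\Delta\ge1/(4e)$ whenever $1/(4e)\le p^*<1/4$. Summing over the ranges $\lambda e^{-j-1}\le p^*<\lambda e^{-j}$, $j\ge0$, gives
$$\mathbb E[p^*1\{p^*<\lambda\}]\le52\lambda\,\mathbb E\Delta.$$
Altogether $\mathbb E\,\Theta\le108\lambda\,\mathbb E\Delta+3Ck\tau$, which implies (10).

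*Case (c).* For a unit vector $v\perp V$, integration by parts gives
$$\big|\mathbb E[F(1-\langle v,x\rangle^2)]\big|=\big|\mathbb E[\langle v,x\rangle\,\partial_vG_V]\big|\le3\tau.$$
Averaging Lemma 6 over the targets with $t=\tau^{1/3}$ yields $\|F-E_vF\|_1\le19k\tau^{1/3}$. Summing over a basis of $W$,
$$\mathbb E\,\Theta\le\mathbb E\|F_z-p\|_1\le19k^2\tau^{1/3}\le\epsilon/8 .$$
This proves (8) in all three cases.

*The binary hypothesis.* We have $\mathcal Ah_m=\hat g$. By (7),
$$\mathrm{er}(f,h_m)-\|\hat g-f\|_1=-2\,\mathbb E[(h_m-\hat g)(f-\mathcal Af)]\le\tau .$$
Thus $\mathrm{er}(f,h_m)\le\|g-f\|_1+2\tau$, which gives (2).

*The polytope.* By Fubini's theorem, some slice $h^0(z)=f(z+x_0^\perp)$ satisfies $\|h^0-\hat g\|_1\le\|f-\hat g\|_1$. This slice is feasible in Step 4, whose objective is within $2r/N$ of $\|h-\hat g\|_1$. Therefore
$$\|h'_m-\hat g\|_1\le\|g-f\|_1+2\tau.$$
The triangle inequality gives $\mathrm{er}(f,h'_m)\le2\|g-f\|_1+3\tau$, and hence (3). Since $h'_m$ is binary and depends only on $z$,
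$$\|h'_m-F\|_1=\|h'_m-g\|_1\le\|g-f\|_1+3\tau,$$
which gives (4). ∎

## 5 Limits of the guarantee

The coefficient of $\mu$ in (2) cannot be less than one. Take two halfspaces with disagreement $2\mu$, and let each label half of the samples. Either may be $f_{m+1}$, and every hypothesis has error at least $\mu$ on one of them.

We next show that the exponent must grow as $\eta\to0$ for statistical query algorithms. Such an algorithm submits functions $\phi(x,y)\in[-1,1]$ and receives $\frac1m\sum_i\mathbb E\phi(x,f_i(x))$ up to an additive tolerance. We use the hidden direction method of [23] and the counting argument of [24].

**Proposition 1.** *Let $D\ge1$ and $\eta=\epsilon=(4D+4)^{-2}$, and let $n$ be large in terms of $D$. No algorithm making at most $e^{\sqrt n/10}$ queries of tolerance $n^{-D/8}$ achieves (2) with probability $1/2$ for all target sequences in $\mathcal H_2$ with $\mathbb P\{f_{m+1}=1\}=1/2$.*

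*Proof.* Put $c=1/(4D+4)$. By the Hobby–Rice theorem [25], there is $\psi:(0,\frac12)\to\{\pm1\}$ with at most $D$ sign changes that is orthogonal to
$$\Phi^{-1}(u)^j-\Phi^{-1}(u+\tfrac12)^j,\qquad j=1,\dots,D.$$
Extend it by $\psi(u+\frac12)=-\psi(u)$. For a unit vector $v$, the function $\psi_v(x)=\psi(\Phi(\langle v,x\rangle))$ is then orthogonal to all polynomials of degree at most $D$.

The set $\{\psi_v=1\}$ is a union of at most $D+1$ slabs. So $F_v=\frac12+c\psi_v$ is an average of $1/c$ members of $\mathcal H_2$: give weight $\frac12-c$ to $\mathbb R^n$, weight $2c$ to each slab, and the rest to the empty set.

The function $a\mapsto\int_a^{a+1/2}\psi$ has derivative $-2\psi(a)$, which is constant on some interval of length $2c$. After possibly negating $\psi$, the function is therefore at least $2c$ at some $a\in[0,\frac12]$. Let the next target be
$$f_v=1\{a\le\Phi(\langle v,x\rangle)\le a+\tfrac12\}.$$
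Then $\mu\le\frac12-4c^2$. So (2) requires $\mathrm{er}(f_v,h)\le\frac12-2c^2$, that is, $\mathbb E[(2h-1)(2f_v-1)]\ge4c^2$.

A random choice provides $\lfloor e^{\sqrt n/5}\rfloor$ unit vectors with pairwise inner products at most $n^{-1/4}$ in modulus. By their Hermite expansions, the corresponding $\psi_v$ have pairwise correlations at most $n^{-(D+1)/4}$ in modulus. For the functions $2f_v-1$, the bound is $n^{-1/4}$.

Suppose unit vectors in a Hilbert space have pairwise inner products at most $t^2/2$ in modulus. Then at most $2/t^2$ of them have inner product of modulus at least $t$ with a given vector of norm at most one. Indeed, a signed sum of $M$ such vectors gives $Mt\le\sqrt{M+M^2t^2/2}$.

Answer every query as if $F=1/2$. Each answer is valid for all but $2n^{D/4}$ of the directions. The resulting hypothesis satisfies (2) for at most $1/(8c^4)$ directions. For a uniformly chosen direction, the success probability therefore tends to zero as $n\to\infty$. ∎

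In case (b), an exponent of order $\eta^{-1/2}$ is thus necessary for such algorithms, while Theorem 1 achieves order $\eta^{-12}$.

## 6 Conclusion

Under a known Gaussian distribution, a moving polytope can be predicted to within a factor $1+\eta$ of the unavoidable error $\mu$, plus $\epsilon$. The cost is polynomial in the dimension, with an exponent that depends only on $\eta$. Convexity of the past targets makes this possible, since arbitrary label noise admits no such statistical query algorithm. It remains open to reduce the dependence on $k/\epsilon$, to obtain a polynomial degree $D(\eta)$ in case (a), and to treat other sampling distributions.

## Appendix: Convex sets of small probability

We first show that a convex function with a diffuse average Hessian has a nearly constant gradient, relative to the trace of that Hessian. This is in the spirit of the Kahn–Kalai–Linial analogue for symmetric sets in [20]. Bounding a tensor contraction by ordering its factors is an idea from [26].

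**Lemma 7.** *For every $\omega>0$ there is $\vartheta>0$ such that the following holds in every dimension $k$. Let $w$ be Lipschitz with symmetric Jacobian $0\preceq H\preceq I$, and let $a>0$. If $\mathrm{tr}\,\mathbb EH\le a$ and $\|\mathbb EH\|^2\le\vartheta a$, then $\mathbb E|w-\mathbb Ew|^2\le\omega a$.*

*Proof.* Ornstein–Uhlenbeck smoothing preserves the hypotheses, so we may assume that $w$ is smooth with bounded derivatives. For $r\ge2$, the tensor $T^{(r)}=\mathbb E\nabla^{r-1}w$ is symmetric of order $r$. Hermite expansion gives
$$\mathbb E|w-\mathbb Ew|^2=\sum_{r\ge2}\frac{\|T^{(r)}\|^2}{(r-1)!},\qquad\sum_{r\ge2}\frac{\|T^{(r)}(v,\cdot)\|^2}{(r-2)!}=\mathbb E|Hv|^2\le v^\top(\mathbb EH)v. \tag{11}$$
The terms with $r>r_1$ contribute at most $a/r_1$ to the first sum. It therefore suffices to show, for each fixed $r$, that $\|T^{(r)}\|^2/a\to0$ uniformly as $\vartheta\to0$. For $r=2$ this is the hypothesis.

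Fix $r\ge3$ and write $T=T^{(r)}$. Constants $C$ below depend only on $r$. For $1\le j<r$, let $T_j$ be $T$ arranged as a $k^j\times k^{r-j}$ matrix, and put $c_j=\|T_j^\top T_j\|^2$. By (11), $T_1T_1^\top\preceq C\,\mathbb EH$. Hence
$$\|T\|^2\le Ca,\qquad c_1\le C\vartheta a.$$

*Two basic bounds.* Let $g_3,\dots,g_r$ be independent standard Gaussian vectors, and let $x=(g_3+\dots+g_r)/\sqrt{r-2}$. For a tensor $Z$ of order $r$, define the matrix $Y_Z=Z(\cdot,\cdot,g_3,\dots,g_r)$. Integration by parts gives
$$\langle T,Z\rangle=(r-2)^{(r-2)/2}\,\mathbb E\langle H(x),Y_Z\rangle. \tag{12}$$

Take $Z$ to be a product of two unit tensors, one containing slot 1 and the other slot 2. Then $Y_Z=yy'^\top$ with $\mathbb E|y|^2=\mathbb E|y'|^2=1$. Since $0\preceq H\preceq I$ and $T$ is symmetric, (12) shows that
$$\|T_j\|_{\mathrm{op}}\le C\qquad(1\le j<r). \tag{13}$$

For general $Z$, Hölder's inequality for Schatten norms and $\mathbb E\,\mathrm{tr}H^{4/3}\le a$ give
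$$\langle T,Z\rangle\le Ca^{3/4}\big(\mathbb E\,\mathrm{tr}[(Y_ZY_Z^\top)^2]\big)^{1/4}. \tag{14}$$
By Wick's formula, the last expectation is a sum of $3^{r-2}$ full contractions of four copies of $Z$. Arrange the copies in a cycle. Consecutive copies are joined in exactly one of the slots 1 and 2. In each other slot, the four copies are joined by some perfect matching.

*Induction on $j$.* Let $2\le j<r$. Take $Z=T_jT_j^\top T_j$, with slots $1,\dots,j$ as its row index. Then $\langle T,Z\rangle=c_j$.

The $i$-th copy of $Z$ is a chain $\alpha_i,\beta_i,\zeta_i$ of three copies of $T$. The factor $\alpha_i$ carries slots $1,\dots,j$, and $\zeta_i$ carries slots $j+1,\dots,r$.

Fix one contraction. After relabeling the cycle, we may assume that the matching in slot $r$ does not pair copies 1 and 2. It then joins $\{\zeta_1,\zeta_2\}$ to $\{\zeta_3,\zeta_4\}$. The factors $\alpha_1$ and $\alpha_2$ are joined in $j'$ slots, where $1\le j'<j$. Their contraction has norm $c_{j'}^{1/2}$.

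Attach the remaining factors in the order
$$\beta_1,\ \beta_2,\ \zeta_1,\ \zeta_2,\ \zeta_3,\ \zeta_4,\ \beta_3,\ \beta_4,\ \alpha_3,\ \alpha_4 .$$
Each of them except the last is joined both to an earlier factor and to a later one. Attaching it applies one of the matrices in (13), tensored with an identity, and so multiplies the norm by at most $C$. The last factor contributes at most $\|T\|$, by the Cauchy–Schwarz inequality.

The contraction is thus at most $C(c_{j'}a)^{1/2}$ in modulus. By (14),
$$c_j/a\le C\max_{j'<j}(c_{j'}/a)^{1/8}.$$
By induction, every $c_j/a$ tends to zero with $\vartheta$.

*Conclusion.* Take $Z=T$ in (14). Copies 1 and 2 are joined in $j$ slots for some $1\le j<r$, and copy 3 is joined to copies 2 and 4. The same argument gives $\|T\|^2/a\le C\max_{j<r}(c_j/a)^{1/8}$, which tends to zero. ∎

*Proof of Lemma 3.* We show that a slight dilation of $K$ gains more probability than $\mathrm{tr}A_K\le Ls$ allows.

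Write $b=b_K$, $A=A_K$ and $K_0=K-b$. By (P2), the function $\varphi(a,t)=\ln\gamma(ab+tK_0)$ is concave for $t>0$. Differentiating under the integral gives
$$\varphi(1,1)=-s,\qquad\partial_a\varphi(1,1)=-|b|^2,\qquad\partial_t\varphi(1,1)=\mathrm{tr}A.$$
Set $c=1/(4L+4)$, $\sigma=c/(8L)$ and $\rho=\sqrt{1-\sigma^2}$. The tangent plane at $(1,1)$ gives
$$\varphi(a,t)\le-s+L^2+cs/4\qquad\text{for }a\ge0,\ \ 0<t\le1+\sqrt2\,\sigma. \tag{15}$$

*A large dilation.* Let $X,X'$ be independent with law $\nu_K$, and let $\mathcal N$ be the Gaussian distribution with the same mean and covariance. In terms of the eigenvalues $\lambda_j$ of $A$,
$$\mathrm{KL}(\mathcal N\|\gamma)=\frac12|b|^2+\frac12\sum_j\big(-\lambda_j-\ln(1-\lambda_j)\big)\le\frac12\big(L^2+L\|A\|^2\big)\le L^3 .$$
The vector $Z=b+(X+X'-2b)/\sqrt2$ has the same mean and covariance as $X$, and lies in $K_2=b+\sqrt2K_0$.

For both $X$ and $Z$ we have $\mathrm{KL}(\cdot\|\gamma)=\mathrm{KL}(\cdot\|\mathcal N)+\mathrm{KL}(\mathcal N\|\gamma)$. Also $\mathrm{KL}(X\|\gamma)=s$. By (P2), the isotropic image of $X$ has Poincaré constant at most $L$. Therefore (P5) yields
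$$\ln(1/\gamma(K_2))\le\mathrm{KL}(Z\|\gamma)\le(1-c)s+L^3. \tag{16}$$

*A small dilation.* Let $Y=\rho X+\sigma G$ with $G\sim\gamma$ independent of $X$. Its density with respect to $\gamma$ is $e^s\gamma((K-\rho y)/\sigma)$. Since $\mathrm{KL}(Y\|\gamma)\ge0$,
$$\mathbb E\ln\gamma\big((K-\rho Y)/\sigma\big)\ge-s.$$
Define
$$\Psi(y)=\gamma\Big(\frac12\cdot\frac{K-\rho y}{\sigma}+\frac12K_2\Big)=\Pr\{\rho y+2\sigma G\in K+\sigma K_2\}.$$
By (P2) and (16), $\mathbb E\ln\Psi(Y)\ge-s+cs/2-L^3/2$. On the other hand, the Gibbs variational inequality gives
$$\mathbb E\ln\Psi(Y)-\mathrm{KL}(Y\|\gamma)\le\ln\int\Psi\,d\gamma=\varphi\Big(\frac{1+\sigma}{\sqrt{1+3\sigma^2}},\ \frac{1+\sqrt2\,\sigma}{\sqrt{1+3\sigma^2}}\Big).$$
Combining these bounds with (15),
$$cs/4\le2L^3+\mathrm{KL}(Y\|\gamma). \tag{17}$$

*The remaining entropy.* Write $X=G'-w(G')$ as in (P3), and compare $Y$ with $\rho G'+\sigma G\sim\gamma$. Convexity of relative entropy gives
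$$\mathrm{KL}(Y\|\gamma)\le\frac{\mathbb E|w|^2}{2\sigma^2}\le\frac{L^2+\mathbb E|w-\mathbb Ew|^2}{2\sigma^2}.$$
By (1), $\mathrm{tr}\,\mathbb EH\le Ls$ and $\|\mathbb EH\|^2\le L^2$.

Apply Lemma 7 with $a=Ls$ and $\omega=c\sigma^2/(4L)$. Either $s<L/\vartheta$, or the lemma applies and (17) becomes
$$cs/8\le2L^3+L^2/(2\sigma^2).$$
In both cases $s$ is bounded in terms of $L$. ∎
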